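# The One-Pass Space Complexity of Canonical Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical correlations of an $n\times m_1$ matrix $A$ and an $n\times m_2$ matrix $B$, with $m_2\le m_1$, can be computed in one pass over the rows using $O(m_1^2)$ words. We determine how much of this space approximation can save when the singular values of $A$ are known to lie in $[1,\kappa]$.

There are explicit thresholds $\kappa=\lambda_0>\lambda_1>\cdots$, tending to $1$, with the following property. For fixed $\kappa$ and a fixed approximation factor strictly between $\lambda_r$ and $\lambda_{r-1}$, the space complexity is $\Theta(m_1^{2-1/r}m_2^{1/r})$, up to the word size. The upper bound is a randomized sketch that returns all the correlations. The lower bound holds for every randomized one-pass algorithm, even one that returns only the largest correlation. Deterministic algorithms need $\Omega(m_1^2)$ bits for every fixed factor below $\kappa$.

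## 1 Introduction

Many data sets describe each object twice. An image has features and labels, and a patient has genetic markers and clinical outcomes. Canonical Correlation Analysis (CCA) measures how strongly two such views are related. Often one view is much wider than the other. When the narrow view has one column, the squared canonical correlation is the $R^2$ of linear regression.

When the objects arrive in a stream, memory is the main constraint. Ye, Luo and Zhang (2016) used Frequent Directions [Liberty, 2013] to approximate $A^TB$ with a small deterministic sketch. For CCA, however, they enlarge the sketch until it is lossless, which takes $\Theta(m_1^2)$ words. This leaves a basic question: can canonical correlations be approximated in less space, and if so, in how much?

Earlier work on large-scale CCA follows two main approaches. The first compresses the rows [Avron *et al.*, 2014]. It keeps at least $m_1$ rows, unless regularization makes the effective dimension small [Avron *et al.*, 2017]. Quadratic space is known to be necessary for finding regression coefficients [Clarkson and Woodruff, 2009; Dagan *et al.*, 2019]. Those bounds concern the solution vector and do not settle the cost of approximating correlations.

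The second approach assumes that the rows are independent samples [Bhatia *et al.*, 2018; Gao *et al.*, 2019]. The work closest to our algorithm is that of Kong and Valiant (2018). They estimate explained variance from $m_1^{1-1/k}$ samples by approximating the inverse covariance with a polynomial. We borrow that idea. Their algorithm needs the sampling assumption, and their lower bounds count samples rather than memory.

Related exponents also appear for other matrix problems. Sketches for Schatten norms place independent random projections between the factors of a matrix power [Li *et al.*, 2014; Braverman *et al.*, 2018], as we do. Lower bounds from hidden hypermatching [Verbin and Yu, 2011; Li and Woodruff, 2016] use sparse matrices and are at most linear in the dimension. Yang (2026) proves nearly quadratic bounds for Schatten norms, for linear sketches and for streams with deletions.

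In this paper we answer the question for arbitrary row streams in which the singular values of $A$ lie in a known interval. For every fixed accuracy outside a discrete set of thresholds, and better than the trivial factor $\kappa$, we find the optimal space at every aspect ratio, up to the word size. The thresholds are exact. Unbalanced views admit subquadratic space with no low-rank assumption, and randomness is necessary for this saving. The main work is the lower bound, which uses only $O(m_1)$ row insertions. It rests on an inequality for very small subsets of the rotation group.

Section 2 fixes notation. Section 3 gives the algorithm and states the results, and Section 4 compares them with the exact method. The proofs are in the appendices.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean, spectral or $L^2$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C,C_0,C_1$ denote positive absolute constants.

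The row pairs $(a_t,b_t)$ of $A\in\mathbb R^{n\times m_1}$ and $B\in\mathbb R^{n\times m_2}$ arrive in arbitrary order, and $1\le m_2\le m_1$. *Space* is the memory kept between rows. Input entries are fixed-point numbers that fit in a word of $O(\log(nm_1))$ bits. Our lower bounds allow unlimited computation and free random bits.

Put $M=A^TA$ and $N=A^TB$. The squares of the canonical correlations $\pi_1\ge\pi_2\ge\cdots$ are the eigenvalues of the pencil $(N^TM^{-1}N,\,B^TB)$ on $(\ker B)^\perp$.

**Definition 2.1.** *Let $\kappa>1$. A stream is $\kappa$-conditioned if $I\preceq A^TA\preceq\kappa^2I$. A number $\hat\pi$ is a $\lambda$-approximation of $\pi$ if $\pi\le\hat\pi\le\lambda\pi$.*

Nothing is assumed about $B$. By scaling, any known interval $[\sigma,\kappa\sigma]$ for the singular values is equivalent. Define

$$\alpha=\ln\frac{\kappa+1}{\kappa-1},\qquad 
\lambda_r=\coth\big((r+\tfrac12)\alpha\big)=\frac{(\kappa+1)^{2r+1}+(\kappa-1)^{2r+1}}{(\kappa+1)^{2r+1}-(\kappa-1)^{2r+1}}.$$

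We use two standard concentration results.

**Theorem 1.** *[Vershynin, 2018, Chapter 4] Let $G$ be an $m\times\ell$ matrix of independent random signs, with $\ell\le m$. Let $V$ have $q\le2\ell$ orthonormal columns. Then $\mathbb E\|G\|^2\le Cm$ and $\mathbb E\|V^T(GG^T/\ell-I)V\|\le C\sqrt{q/\ell}$.*

On $SO(p)$, densities and unlabelled expectations refer to Haar measure. For skew-symmetric $Y$, let $\partial_Y$ denote the derivative along $U\mapsto e^{tY}U$ at $t=0$.

**Theorem 2.** *[Meckes, 2019, Chapter 5] Let $p\ge4$, and let $h$ be smooth on $SO(p)$ with $|\partial_Yh|\le L\|Y\|_F$. Then $\mathbb Ee^{t(h-\mathbb Eh)}\le e^{4t^2L^2/p}$ for all real $t$.*

If a probability measure $\nu$ has density at most $e^s$, then Jensen's inequality and optimization over $t$ give

$$|\mathbb E_\nu h-\mathbb Eh|\le4L\sqrt{s/p}.\tag{1}$$

## 3 Methodology

We first give the algorithm and the main theorem. We then describe the problem behind the lower bound, and finally state three further results.

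### 3.1 Streaming CCA in Subquadratic Space

Let $T_d$ be the Chebyshev polynomial of degree $d$. Put $\varepsilon_r=1/\cosh((2r+1)\alpha)$ and

$$Q(t)=\frac1t\left(1-\varepsilon_rT_{2r+1}\Big(\frac{\kappa^2+1-2t}{\kappa^2-1}\Big)\right)=\sum_{d=0}^{2r}c_dt^d.$$

This is a polynomial because $\cosh\alpha=(\kappa^2+1)/(\kappa^2-1)$. It satisfies $|tQ(t)-1|\le\varepsilon_r$ on $[1,\kappa^2]$. Algorithm 1 estimates $N^TQ(M)N$ from $r$ sketches $Z_i=MG_i$, each of which supplies two powers of $M$.

**Algorithm 1** Sketched CCA

```
Input: κ, λ, r, sketch size ℓ, rows (a_t, b_t)
  draw independent sign matrices G_1, ..., G_r of size m_1 × ℓ
  N = 0,  Σ = 0,  Z_1 = ... = Z_r = 0
  for t = 1, ..., n do
    N += a_tᵀ b_t,   Σ += b_tᵀ b_t
    Z_i += a_tᵀ (a_t G_i)   for i = 1, ..., r
  end for
  H_0 = Nᵀ N
  for j = 1, ..., r do
    H_{2j}   = ℓ^(-j) Nᵀ (Z_1 Z_1ᵀ) ... (Z_j Z_jᵀ) N
    H_{2j-1} = the same, with the last Z_jᵀ replaced by G_jᵀ
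  end for
  Ĥ = symmetric part of c_0 H_0 + ... + c_{2r} H_{2r}
  return square roots of the eigenvalues of the pencil ((λ²+1)Ĥ/2, Σ)
```

Products are evaluated from right to left. We take $\ell=\lceil Lm_1^{1-1/r}m_2^{1/r}\rceil$ for a constant $L=L(\kappa,\lambda)\ge1$. If this exceeds $m_1$, we store $M$ and compute exactly.

**Theorem 3.** *Fix $\kappa>1$, an integer $r\ge1$, and $\lambda$ with $\lambda_r<\lambda<\lambda_{r-1}$. The following hold for $\kappa$-conditioned streams, with constants depending only on $\kappa$ and $\lambda$.*

*(a) Algorithm 1 uses $O(m_1^{2-1/r}m_2^{1/r})$ words. With probability at least $0.9$, it $\lambda$-approximates all the canonical correlations.*

*(b) Every one-pass algorithm that $\lambda$-approximates $\pi_1$ with probability at least $2/3$ uses $\Omega(m_1^{2-1/r}m_2^{1/r})$ bits. This holds even when $n\le3m_1$ and the entries have $O(\log m_1)$ bits.*

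### 3.2 The Chain Problem

Let $p\ge4$, let $1/\theta\ge2$ and $k=\theta p$ be integers, and let $1\le q\le k$. Draw independent Haar matrices $U_1,\dots,U_r\in SO(p)$. Let $E$ be the span of the first $k$ columns of $U_r$, and let $\Pi$ be the projector onto $E$. Put $O=U_{r-1}\cdots U_1$, with $O=I$ if $r=1$.

A $p\times q$ matrix $X$ with orthonormal columns is drawn in one of two ways.

- **Null.** $X$ is uniform and independent of the $U_i$.
- **Planted.** Draw a uniform unit vector $\xi\in E$ and put $x=O^T\xi$. Draw a unit vector $\tilde x$ from the Poisson kernel of the unit ball at the point $(1-\theta)x$. Draw a uniform unit vector $y\in\mathbb R^q$. Then $X$ is uniform subject to $Xy=\tilde x$.

In the planted case, one hidden direction in the range of $X$ is mapped by $O$ almost into $E$.

An *$S$-bit algorithm* reads $U_1,U_3,U_5,\dots$ in turn and keeps $S$ bits after each. It then receives the even-indexed matrices and $X$, and accepts or rejects.

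**Theorem 4.** *If $1\le S\le(\theta/r)^{C_0}p^{2-1/r}q^{1/r}$, then the acceptance probabilities of any randomized $S$-bit algorithm in the two cases differ by at most $1/5$.*

We embed this problem in a block tridiagonal Gram matrix. Splitting a chain into odd and even links is a device from distributed optimization [Arjevani and Shamir, 2015]. Montanaro and Shao (2024) used tridiagonal matrices to connect polynomial approximation with the query complexity of matrix functions.

Our harmonic analysis follows Klartag and Regev (2011) and Arunachalam *et al.* (2023). The latter apply the inequalities of Ellis *et al.* (2024) to sets of measure $e^{-O(\sqrt p)}$. We need sets of measure $e^{-s}$ with $s$ nearly $p^2$, and Lemmas 8–10 supply the required estimates.

### 3.3 Further Results

Replacing $M^{-1}$ by $I$ gives a deterministic $\kappa$-approximation in $O(m_1m_2)$ words. Any fixed improvement on this factor requires randomness or quadratic space.

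**Theorem 5.** *Fix $1\le\lambda<\kappa$. Every deterministic one-pass algorithm that $\lambda$-approximates $\pi_1$ on $\kappa$-conditioned streams uses $\Omega(m_1^2)$ bits, even when $m_2=1$.*

A polynomial saving in space also requires a bound on the conditioning.

**Corollary 6.** *Fix $\lambda\ge1$, and let $\kappa=C\lambda\log m_1$ with $C$ sufficiently large. Every one-pass algorithm that $\lambda$-approximates $\pi_1$ on $\kappa$-conditioned streams with probability $2/3$ uses $\Omega(m_1^2/\log^{O(1)}m_1)$ bits, even when $m_2=1$.*

The method extends beyond the inverse. For a continuous function $f$ on $[a,b]$, with $0\le a<b$, let $\mathcal E_d(f)$ be its best uniform approximation error by polynomials of degree at most $d$.

**Theorem 7.** *Fix $f$, $r\ge1$ and $\varepsilon$ with $\mathcal E_{2r}(f)<\varepsilon<\mathcal E_{2r-2}(f)$. A stream lists the rows of $A$, where $aI\preceq A^TA\preceq bI$, followed by an $m_1\times m_2$ matrix $X$ with $\|X\|\le1$. To compute $X^Tf(A^TA)X$ in one pass to spectral error $\varepsilon$ with probability $2/3$, $O(m_1^{2-1/r}m_2^{1/r})$ words suffice and $\Omega(m_1^{2-1/r}m_2^{1/r})$ bits are necessary.*

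## 4 Comparison with the Exact Method

Our results are worst-case bounds, and we report no experiments. For $\kappa=2$, Theorems 3 and 5 give the following optimal space, up to constants and the word size.

| Factor $\lambda$ | Deterministic | Randomized |
|---|---|---|
| $14/13<\lambda<2$ | $m_1^2$ | $m_1m_2$ |
| $122/121<\lambda<14/13$ | $m_1^2$ | $m_1^{3/2}m_2^{1/2}$ |
| $1094/1093<\lambda<122/121$ | $m_1^2$ | $m_1^{5/3}m_2^{1/3}$ |

Thus the exact algorithm of Ye *et al.* (2016) has optimal space among deterministic methods. When $m_2=\Theta(m_1)$, it is optimal among randomized methods too. For a single response column, randomization gives an 8% approximation in linear space, while a 7% approximation requires space of order $m_1^{3/2}$.

Algorithm 1 also applies to ridge CCA, where $M$ is replaced by $M+\mu I$. It suffices that $\|A\|^2\le(\kappa^2-1)\mu$, since we can append the rows $(\sqrt\mu I,0)$ and rescale.

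## 5 Conclusions

For fixed conditioning and a fixed factor $1<\lambda<\kappa$ other than a threshold, we have determined the one-pass space complexity of canonical correlations up to the word size. At $\lambda=\lambda_r$ with $r\ge1$, our bounds place the space between the two neighbouring orders and do not decide it further. We have not addressed multiple passes or the computation of canonical vectors.

## Appendix A: Proof of Theorem 4

Let $\mathcal H_d$ be the space of spherical harmonics of degree $d$ on the unit sphere of $\mathbb R^p$, with the uniform probability measure. Let $D_d$ be its dimension and $R_d(U)$ the action of $U$ on it. Let $P_d$ be the Gegenbauer polynomial with $P_d(1)=1$. For a measure or density $\mu$, define $\mu_d\in\mathcal H_d$ by $\langle\mu_d,h\rangle=\int h\,d\mu$.

We use the following classical facts; see Atkinson and Han (2012) for background.

- **(H1)** By irreducibility, $\mathbb E_U\|TR_d(U)h\|^2=\|T\|_F^2\|h\|^2/D_d$ for every linear map $T$ on $\mathcal H_d$. The $D_d$ are nondecreasing, and $D_d\ge\binom{p+d-2}{d}\ge(p/d)^d$ for $d\ge2$.
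- **(H2)** $\sum_d\rho^d\operatorname{tr}R_d(W)=(1-\rho^2)/\det(I-\rho W)$ for $0\le\rho<1$.
- **(H3)** $\|\mu_d\|^2=D_d\iint P_d(x^Tx')\,d\mu\,d\mu$, and $\mathbb E_Uf(Ux)f(Ux')=\sum_d\|f_d\|^2P_d(x^Tx')$.
- **(H4)** The Poisson step $x\mapsto\tilde x$ multiplies $\mu_d$ by $(1-\theta)^d$.
- **(H5)** $P_d(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^d$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$.

Let $t$ be the inner product of two independent uniform unit vectors in $\mathbb R^q$, with $q<p$. By symmetry, $\mathbb EP_d(t)=0$ for odd $d$. For even $d\ge2$, both $\mathbb Et^d$ and $\mathbb E\zeta^d$ are at most $(d/q)^{d/2}$. So (H5) and Minkowski's inequality give

$$|\mathbb EP_d(t)|\le b_d(q):=\mathbb E\big(t^2+(1-t^2)\zeta^2\big)^{d/2}\le(2d/q)^{d/2}.\tag{2}$$

The quantity $b_d(q)$ is nonincreasing in $d$.

We first prove three lemmas. In each, $\nu$ is a probability measure on $SO(p)$ with density at most $e^s$.

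**Lemma 8.** *Let $F(U,U')$ be smooth, with $F(VU,VU')=F(U,U')$ for all $V\in SO(p)$ and $\max F-\min F\le\Lambda$. Suppose that $|\partial_Y\partial'_{Y'}F|\le\gamma\|Y\|_F\|Y'\|_F$, where $\partial'$ acts on $U'$. Then*

$$\mathbb E_{\nu\times\nu}e^F\le e^{16\gamma(s+\Lambda)/p}\;\mathbb Ee^F.$$

*Proof.* Let $\psi(U)=\ln\mathbb E_{U'\sim\nu}e^{F(U,U')}$. Then $\partial_Y\psi(U)$ is the mean of $\partial_YF(U,\cdot)$ under the probability measure proportional to $e^{F(U,\cdot)}\nu$. That measure has density at most $e^{s+\Lambda}$.

By invariance, the Haar mean of $F(U,\cdot)$ does not depend on $U$. Hence $\partial_YF(U,\cdot)$ has Haar mean zero, and (1) gives

$$|\partial_Y\psi|\le4\gamma\sqrt{(s+\Lambda)/p}\;\|Y\|_F.$$

Let $\nu'$ be the probability measure proportional to $e^\psi\nu$. Its density is also at most $e^{s+\Lambda}$. A second application of (1) gives

$$\ln\mathbb E_\nu e^\psi=\mathbb E_{\nu'}\psi-\mathrm{KL}(\nu'\|\nu)\le\mathbb E\psi+16\gamma(s+\Lambda)/p.$$

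Finally, $\mathbb E\psi\le\ln\mathbb Ee^F$ by Jensen's inequality and invariance. □

**Lemma 9.** *Let $w_d=\|\mathbb E_\nu R_d(U)\|_F^2$. For $0<\eta<1$ and $0\le\rho\le1-\eta$,*

$$\sum_{d\ge0}\rho^dw_d\le\exp\big(32\rho(s/p+1)/\eta^3\big).$$

*Proof.* Take

$$F=-\ln\det(I-\rho U^TU')=\sum_{l\ge1}\frac{\rho^l}{l}\operatorname{tr}\big((U^TU')^l\big).$$

By (H2), the sum in the lemma equals $(1-\rho^2)\mathbb E_{\nu\times\nu}e^F$, and $(1-\rho^2)\mathbb Ee^F=1$.

The mixed derivative of the $l$-th trace has $l^2$ terms. Each is the trace of a product of $Y$, $Y'$ and orthogonal matrices, so its absolute value is at most $\|Y\|_F\|Y'\|_F$. Lemma 8 therefore applies with $\gamma=\sum_l l\rho^l\le\rho/\eta^2$ and $\Lambda=p\ln\frac{1+\rho}{1-\rho}\le2p/\eta$. □

**Lemma 10.** *Draw $U\sim\nu$, and let $\xi$ be a uniform unit vector in the span of its first $k$ columns. Let $\mu$ be a nonnegative measure bounded above by the law of $\xi$. If $s/p+1\le K\le p$ and $2\le d\le K$, then*

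$$\|\mu_d\|^2\le\Big(\frac{C_1K}{\theta^2d}\Big)^{d/2}.$$

*Proof.* Let $\Delta=\Pi/\theta-I$, where $\Pi$ projects onto that span. Then $\|\Delta\|\le1/\theta$. Put $u=d/(64K)$ and $\rho=\theta\sqrt u$.

Independently of $(U,\xi)$ and of each other, draw $g\sim\mathcal N(0,I_p)$ and $a\ge0$ with $\theta a^2\sim\chi_k^2$. Set

$$z=\sqrt\rho\,a\xi+\sqrt{1-\rho}\,g.$$

Given $U$, the vector $z$ has law $\mathcal N(0,I+\rho\Delta)$. Let $\phi$ be the unconditional density of $z$ relative to the standard Gaussian measure. A Gaussian integral gives $\mathbb E\phi(g)^2=\mathbb E_{\nu\times\nu}e^F$, where

$$F=-\tfrac12\ln\det(I-\rho^2\Delta\Delta')=\sum_{l\ge1}\frac{\rho^{2l}}{2l}\operatorname{tr}\big((\Delta\Delta')^l\big).$$

Since $\|\partial_Y\Delta\|_F\le2\|Y\|_F/\theta$, Lemma 8 applies with $\gamma=2\sum_llu^l\le8u$ and $\Lambda=p$.

To bound $\mathbb Ee^F$, consider the case in which $U$ is Haar, and let $Z=\Delta_{11}$. Comparing characteristic functions shows that $z$ is then a mixture of the laws $\mathcal N(0,(1+\rho Z)I)$. With an independent copy $Z'$, the same Gaussian integral gives

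$$\mathbb Ee^F=\mathbb E(1-\rho^2ZZ')^{-p/2}\le\big(\mathbb Ee^{p\rho^2Z^2/2}\big)^2.$$

Here $\mathbb EZ=0$, and Theorem 2 gives $\mathbb Ee^{tZ}\le e^{16t^2/(\theta^2p)}$. Averaging over $t\sim\mathcal N(0,p\rho^2)$ yields $\mathbb Ee^{p\rho^2Z^2/2}\le(1-32u)^{-1/2}\le\sqrt2$. Returning to $\nu$, we obtain

$$\mathbb E\phi(g)^2\le2e^{128uK}=2e^{2d}.$$

Now take a unit vector $h\in\mathcal H_d$, extended to a homogeneous harmonic polynomial. Replace the law of $\xi$ by $\mu$ in the definition of $z$. The resulting measure has a density $\tilde\phi$ with $0\le\tilde\phi\le\phi$. By the mean value property,

$$\mathbb E[h(g)\tilde\phi(g)]=\rho^{d/2}\,\mathbb Ea^d\int h\,d\mu.$$

We have $\mathbb Ea^d\ge p^{d/2}$ and $\mathbb Eh(g)^2=\mathbb E\|g\|^{2d}\le(3p)^d$. Cauchy–Schwarz gives $\|\mu_d\|^2\le2e^{2d}(3/\rho)^d$. This proves the claim with $C_1=2(24e^2)^2$. □

*Proof of Theorem 4.* Fix the random bits of the algorithm. Let $\tau$ be the list of its states after the odd-indexed matrices. We bound the total variation distance between the two laws of $(\tau,U_2,U_4,\dots,X)$.

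**Conditioning on the states.** Given $\tau$, the matrices $U_i$ are independent. The even-indexed ones are Haar. Each odd-indexed one has a law $\nu_i$ that is Haar measure conditioned on a set.

Put $s=S+\ln(100r)$, and call $\tau$ *regular* if all these sets have measure at least $e^{-s}$. Each step has at most $2^S$ outcomes, so $\tau$ is regular with probability at least $0.99$.

Let $K$ be the least even integer with $K\ge100(r/\theta)^3(s/p+1)$. Assume for now that

$$K\le c\,\theta^2T,\qquad T:=p^{1-1/r}q^{1/r},\tag{3}$$

for a sufficiently small $c$. In particular, $K\le p$.

There are $j=\lfloor r/2\rfloor$ odd indices $i<r$. For each of them, put

$$v_{i,d}=(1-\theta/r)^d\,\|\mathbb E_{\nu_i}R_d(U_i)\|_F^2.$$

For regular $\tau$, Lemma 9 gives $\sum_dz^dv_{i,d}\le e^{Kz}$ for $z\in[0,1]$. Taking $z=d/K$ and $z=1$, we get

$$v_{i,d}\le(eK/d)^d\quad(1\le d\le K),\qquad\sum_dv_{i,d}\le e^K.\tag{4}$$

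**The end of the chain.** If $r$ is even, let $\mu$ be the uniform measure on the unit sphere of $E$. By (H3) and (2), $\|\mu_d\|^2\le D_db_d(k)$ for even $d$.

If $r$ is odd, let $\varphi_\tau$ be the density of $\xi$ given $\tau$. We may generate $E$ as the span of $k$ independent uniform unit vectors $\xi_1,\dots,\xi_k$, and then draw $U_r$ given $E$. Each pair $(\tau,\xi_i)$ has the law of $(\tau,\xi)$. By independence, the mutual information satisfies

$$k\,I(\tau;\xi)\le I(\tau;\xi_1,\dots,\xi_k)\le rS.\tag{5}$$

The negative part of $\ln\varphi_\tau(\xi)$ has mean at most $1$. Markov's inequality therefore gives

$$\Pr[\varphi_\tau(\xi)>e^K]\le(rS/k+1)/K\le0.01.$$

Let $\mu$ have density $\varphi_\tau\mathbf 1[\varphi_\tau\le e^K]$. Then $\sum_d\|\mu_d\|^2\le e^K$, and Lemma 10 applies when $\tau$ is regular.

In both cases, the total mass $\omega$ of $\mu$ satisfies $\mathbb E(1-\omega)\le0.01$.

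**The second moment.** Fix a regular $\tau$. Given the even-indexed matrices, let $f$ be the density of $\tilde x$ when $\xi$ is drawn from $\mu$. The corresponding part of the planted law of $X$ has density $\mathcal L(X)=\mathbb E_yf(Xy)$ relative to the null law.

By (H4), $f_d$ is $(1-\theta)^d$ times the conditional mean of $R_d(U_1)^T\cdots R_d(U_{r-1})^T\mu_d$. Every odd-indexed factor has an independent Haar rotation immediately to its right. For even $r$, the last of these is $U_r$, which acts through $\mu$.

Apply (H3) to average over $X$, and apply (H1) $j$ times to average over the even-indexed matrices. Since $(1-\theta)^2\le(1-\theta/r)^j$, we obtain

$$V:=\mathbb E(\mathcal L-\omega)^2\le\sum_{d=2,4,\dots}b_d(q)\,\|\mu_d\|^2\prod_{i<r,\ i\text{ odd}}\frac{v_{i,d}}{D_d}.\tag{6}$$

Put $\Gamma=(2C_1/\theta^2)(p/q)(eK/p)^r$, and consider an even $d\le K$. If $r=2j$, the $d$-th term of (6) is at most

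$$\Big(\frac{2d}{\sqrt{qk}}\Big)^d\Big(\frac dp\Big)^{d(j-1)}\Big(\frac{eK}d\Big)^{dj}=\Big[\frac{4p}{\theta q}\Big(\frac{eK}p\Big)^r\Big]^{d/2}\le\Gamma^{d/2}.$$

If $r=2j+1$, it is at most

$$\Big(\frac{2d}q\Big)^{d/2}\Big(\frac{C_1K}{\theta^2d}\Big)^{d/2}\Big(\frac{eK}p\Big)^{dj}\le\Gamma^{d/2}.$$

The entire sum over $d\ge K$ is bounded by the same expressions at $d=K$. To see this, use the monotonicity of $b_d$ and $D_d$ together with $\sum_dv_{i,d}\le e^K$. For odd $r$, also use $\sum_d\|\mu_d\|^2\le e^K\le(C_1/\theta^2)^{K/2}$.

By (3), $\Gamma\le1/101$. Hence $V\le\sum_{l\ge1}\Gamma^l\le0.01$.

The full planted density is at least $\mathcal L$, and $(1-\mathcal L)_+\le(1-\omega)+|\mathcal L-\omega|$. Including the irregular $\tau$, the total variation distance is at most $0.01+0.01+0.1<1/5$.

**Checking (3).** We have $K\le C(r/\theta)^4(S/p+1)$.

- If $r\ge2$, then $p\le T^2$, so $1\le S\le(\theta/r)^{C_0}T^3$. It follows that $S/p+1\le2(\theta/r)^{C_0/3}T$.
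- If $r=1$ and $S\ge k/100$, then $S/p+1\le101S/k\le101\,\theta^{C_0-1}T$.

In both cases (3) holds for sufficiently large $C_0$.

The remaining case is $r=1$ and $S<k/100$. By (5) and Pinsker's inequality, $(\tau,\xi)$ is within total variation distance $0.1$ of a pair in which $\xi$ is uniform and independent of $\tau$. Such a pair produces the null law of $(\tau,X)$. □

## Appendix B: Proof of Theorem 3

Let $S_i=G_iG_i^T/\ell$ and $\hat M_{2j}=(MS_1M)\cdots(MS_jM)$. Define $\hat M_{2j-1}$ by deleting the last factor $M$, and put $\hat M_0=I$. Then $H_d=N^T\hat M_dN$ in Algorithm 1.

**Lemma 11.** *Let $X$ be a fixed $m_1\times m_2$ matrix with $\|X\|\le1$, and let $m_2\le\ell\le m_1$. For $d\le2r$,*

$$\mathbb E\|X^T(\hat M_d-M^d)X\|\le C^r\|M\|^d\big(m_1^{r-1}m_2/\ell^r\big)^{1/2}.$$

*Proof.* For fixed $Y,Y'$ with $m_2$ columns, Theorem 1 and Cauchy–Schwarz give

$$\mathbb E\|Y^T(S_i-I)Y'\|\le C\sqrt{m_2/\ell}\,\|Y\|\|Y'\|,\qquad\mathbb E\|S_iY\|\le C\sqrt{m_1/\ell}\,\|Y\|.$$

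Write $\hat M_d-M^d$ as a telescoping sum of at most $r$ terms. In the $i$-th term, $S_1,\dots,S_{i-1}$ are replaced by $I$, and $S_i$ by $S_i-I$. By independence, we can apply the first bound to $S_i-I$ and the second bound to each of the at most $r-1$ later sketches. □

Next we encode the chain problem as a stream. Let $\delta_1=1$ and $\delta_i=2$ for $i\ge2$. For $z=(z_1,\dots,z_r)\in\mathbb R^{rp}$, define $A$ by

$$\|Az\|^2=\|z\|^2+(\kappa^2-1)\left[\frac12\sum_{i<r}\Big\|\frac{U_iz_i}{\sqrt{\delta_i}}-\frac{z_{i+1}}{\sqrt{\delta_{i+1}}}\Big\|^2+\frac{\|(I-\Pi)z_r\|^2}{\delta_r}\right].$$

Each term in the bracket contributes $p$ rows that depend on a single $U_i$. On these rows, $B$ is zero. The term $\|z\|^2$ contributes the rows of $I_{rp}$, on which $B$ equals $X$ followed by zeros.

**Lemma 12.** *This stream is $\kappa$-conditioned, and*

$$\pi_1^2=g_-+(g_+-g_-)\|\Pi OX\|^2,\qquad g_+=\frac{\lambda_{r-1}}\kappa,\quad g_-=\frac1{\kappa\lambda_{r-1}}.$$

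*Proof.* The block $z_i$ occurs in $\delta_i$ terms of the bracket, and $\frac12\|u-v\|^2\le\|u\|^2+\|v\|^2$. So the bracket lies between $0$ and $\|z\|^2$, which gives the conditioning.

The orthogonal substitution $z_i\mapsto U_{r-1}\cdots U_iz_i$ turns $M$ into $J_+\otimes\Pi+J_-\otimes(I-\Pi)$. With $D=\operatorname{diag}(\sqrt{\delta_i})$, the $r\times r$ matrices $J_\pm$ satisfy

$$D^{-1}J_\pm D=\tfrac{\kappa^2-1}{2}\,(\cosh\alpha\cdot I-W_\pm).$$

Here $(W_\pm u)_1=u_2$ and $(W_\pm u)_i=(u_{i-1}+u_{i+1})/2$ for $i\ge2$, with the convention $u_{r+1}=\pm u_r$.

Let $\beta=(r-\frac12)\alpha$, and note that $\frac{\kappa^2-1}2\sinh\alpha=\kappa$. The vector $u_i=\cosh((r+\frac12-i)\alpha)$ satisfies $D^{-1}J_+Du=\kappa\sinh\beta\cdot e_1$. Hence $(J_+^{-1})_{11}=\coth\beta/\kappa=g_+$. The vector $u_i=\sinh((r+\frac12-i)\alpha)$ similarly gives $(J_-^{-1})_{11}=\tanh\beta/\kappa=g_-$.

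Finally, $B^TB=I$, and $N$ is $X$ followed by zeros. Therefore

$$N^TM^{-1}N=g_-I+(g_+-g_-)(\Pi OX)^T(\Pi OX).\qquad\square$$

*Proof of Theorem 3(a).* Let $H=N^TM^{-1}N$ and $\varepsilon=(\lambda^2-1)/(\lambda^2+1)$. Since $\lambda_r^2=(1+\varepsilon_r)/(1-\varepsilon_r)$, we have $\varepsilon>\varepsilon_r$.

Apply Lemma 11 to an orthonormal basis of the range of $N$, padded with zero columns. For sufficiently large $L$, Markov's inequality shows that with probability at least $0.9$, every $y$ satisfies

$$|y^T(\hat H-N^TQ(M)N)y|\le\frac{\varepsilon-\varepsilon_r}{\kappa^2}\|Ny\|^2\le(\varepsilon-\varepsilon_r)\,y^THy.$$

Together with $|tQ(t)-1|\le\varepsilon_r$, this gives $(1-\varepsilon)H\preceq\hat H\preceq(1+\varepsilon)H$. Equivalently,

$$H\preceq\tfrac{\lambda^2+1}2\hat H\preceq\lambda^2H.$$

The min–max principle gives the guarantee for all the correlations. The algorithm stores $O(rm_1\ell+m_1m_2)$ words, including the signs. □

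*Proof of Theorem 3(b).* In the null case, $\|\Pi OX\|$ is distributed as the norm of a $k\times q$ corner of a Haar matrix. Theorem 2 and a union bound over $1/4$-nets give $\|\Pi OX\|^2\le C\theta$ with probability at least $0.99$.

In the planted case, $\|\Pi OX\|\ge|x^T\tilde x|$ and $\mathbb Ex^T\tilde x=1-\theta$. Markov's inequality gives $\|\Pi OX\|^2\ge1-200\theta$ with probability at least $0.99$.

On these two events, Lemma 12 gives respectively

$$\pi_1^2\le g_+(\lambda_{r-1}^{-2}+C\theta)\qquad\text{and}\qquad\pi_1^2\ge g_+(1-200\theta).$$

Choose $\theta\le c(\lambda^{-2}-\lambda_{r-1}^{-2})$. Then a $\lambda$-approximation separates the two cases, with room to spare.

Present the rows for the odd-indexed $U_i$ first. A streaming algorithm with $S$ bits becomes an $S$-bit algorithm for the chain problem. Its acceptance probabilities differ by at least $2(2/3-0.01)-1>1/5$. Theorem 4 gives

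$$S\ge(\theta/r)^{C_0}p^{2-1/r}q^{1/r}.\tag{7}$$

Given $m_1$ and $m_2$, let $p$ be the largest multiple of $1/\theta$ with $rp\le m_1$, and let $q=\min(m_2,k)$. Then $p=\Omega(m_1)$ and $q=\Omega(m_2)$. Pad $A$ and $B$ with unit columns, each supported on its own new row. This preserves $\pi_1$ and the conditioning, and $n\le3m_1$.

To obtain finite precision, build the instance for some $\kappa'<\kappa$ with $\lambda<\lambda_{r-1}(\kappa')$, and multiply $A$ by $\sqrt{\kappa/\kappa'}$. Its singular values now lie strictly inside $[1,\kappa]$. Round all entries to multiples of a power of two of order $m_1^{-3}$. This changes $A$, $B$ and the projectors onto their ranges by $O(m_1^{-2})$ in norm. Since $\pi_1$ is the norm of the product of these projectors, both the conditioning and the separation persist for large $m_1$. □

## Appendix C: Proofs of the Further Results

*Proof of Theorem 5.* Use Lemma 12 with $r=q=1$, and choose $\theta$ with $\lambda^2(\kappa^{-2}+2\theta)<1$. Here $X$ is a unit vector $x$, and $\pi_1^2=\kappa^{-2}+(1-\kappa^{-2})\|\Pi x\|^2$.

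Some memory state is reached by a set of matrices $U_1$ of measure at least $2^{-S}$. Fix a projector $\Pi$ arising from this set. The function $\operatorname{tr}(\Pi\Pi')$ of a second projector $\Pi'$ has Haar mean $\theta k$, and its derivatives are at most $2\sqrt k\|Y\|_F$. By (1), its mean over the set is at most $\theta k+8\sqrt{kS/p}$.

If $S\le\theta^3p^2/64$, some $\Pi'$ leading to the same state therefore has $\operatorname{tr}(\Pi\Pi')\le2\theta k$. So there is a unit vector $x$ in the range of $\Pi$ with $\|\Pi'x\|^2\le2\theta$. Complete both streams with this $x$. They receive the same output, although one has $\pi_1=1$ and the other has $\pi_1<1/\lambda$. This is a contradiction. Padding and rounding are as in Appendix B. □

*Proof of Corollary 6.* In the proof of Theorem 3(b), take $r=\lceil\log m_1\rceil$, $q=1$ and $\kappa'=\kappa/2$. Since $\coth t\ge1/t$, we have $\lambda_{r-1}(\kappa')\ge(\kappa'-1)/(2r)\ge2\lambda$. Thus $\theta$ can be chosen to depend only on $\lambda$. The margin in $\pi_1$ is $\Omega(1/\kappa)$ and survives rounding. Now apply (7), with $p=\Theta(m_1/r)$ and $p^{1/r}=O(1)$. □

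*Proof of Theorem 7.* For the upper bound, keep the sketches $Z_i$, and apply Lemma 11 to each monomial of a best approximation of degree $2r$.

For the lower bound, let $Q$ be a best approximation of degree $2r-2$. By Chebyshev's alternation theorem and continuity, there are points $t_1<\dots<t_{2r}$ in $(a,b)$ at which $f-Q$ alternates in sign and exceeds $\varepsilon$ in absolute value.

Let $D=\operatorname{diag}(t_1,t_3,\dots,t_{2r-1})$. By strict interlacing, there is a vector $v$ such that $D+vv^T$ has eigenvalues $t_2,t_4,\dots,t_{2r}$. Tridiagonalize $D$ in an orthonormal basis whose last vector is $v/\|v\|$. This gives a tridiagonal matrix $J_+$ with the odd-indexed eigenvalues, and $J_-=J_++\|v\|^2e_re_r^T$ with the even-indexed ones.

A closed walk from index $1$ that uses the diagonal entry at index $r$ has length at least $2r-1$. Hence $Q(J_+)_{11}=Q(J_-)_{11}$. Moreover, $(f-Q)(J_\pm)_{11}$ is a convex combination of the values of $f-Q$ on the spectrum of $J_\pm$. Therefore the numbers $g_\pm=f(J_\pm)_{11}$ satisfy $|g_+-g_-|>2\varepsilon$.

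Write $J_+=R^TR$ with $R$ upper bidiagonal, and define the stream by

$$\|Az\|^2=\sum_{i<r}\|R_{ii}U_iz_i+R_{i,i+1}z_{i+1}\|^2+R_{rr}^2\|z_r\|^2+\|v\|^2\|(I-\Pi)z_r\|^2.$$

Place the matrix $X$ of the chain problem in the first block. As in Lemma 12, the matrix to be computed is

$$g_-I+(g_+-g_-)(\Pi OX)^T(\Pi OX).$$

Its distance from $g_-I$ is $|g_+-g_-|\,\|\Pi OX\|^2$. For small $\theta$, an estimate with error $\varepsilon$ therefore solves the chain problem, and Theorem 4 applies.

Choose $p$ and $q$ as before. Pad $A$ with a block $\sqrt{t_1}I$, and pad $X$ with zeros. Rounding, after shrinking $X$ slightly, is harmless. Indeed, the spectrum is interior to $[a,b]$, and by polynomial approximation the map $M\mapsto f(M)$ is continuous uniformly in the dimension. □
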